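\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[english]{babel}
\usepackage{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sym}{sym}

\title[Joint identifiability $p$-Stokes]{Joint identifiability of exponent, rheology, and friction for regular $p$-Stokes flows below a non-analytic surface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Glaciologists estimate the ice rheology and the friction coefficient in the $p$-Stokes equations from one surface velocity field. We prove that, among regular solutions, this field determines the exponent $p$, the spatially varying rheology, and the friction coefficient on the sliding part of the bed, if the surface is less regular than the rheology. The result holds in two and three dimensions. For analytic rheologies, data on an arbitrarily small, nowhere analytic part of the surface suffice. For smooth rheologies that are analytic in depth, we use data on a whole nowhere smooth surface and a condition on the zeros of the observed strain rate. In both cases, the tangential stress has to be definite at one observed point. No artificial diffusion is used, and only the friction coefficient requires a regularized viscosity. On analytic surfaces, uniqueness can fail.

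\subsection*{Keywords}
Parameter identification problem, uniqueness, $p$-Stokes equations, free boundary regularity, glaciology

\section{Introduction}
The flow of an ice sheet depends on the ice rheology $B$, the friction coefficient $\tau$, and the exponent $p$ of the flow law. The first two are fitted to surface velocities, see \cite{Petra2012}. Errors in $B$ distort the estimate of $\tau$, see \cite{Babaniyi2021}, and a different exponent changes the inferred basal motion, see \cite{Bons2018}. Schmidt \cite{Schmidt2024} added a diffusion term and proved that the Tikhonov functional for $(B,\tau)$ has a minimizer and is G\^ateaux differentiable. This does not tell us whether the data determine the coefficients.

There are reasons to expect that they do not. In a uniform slab, softer ice compensates for less sliding. Moreover, $B$ depends on one more variable than the data. The limits of the joint inversion were studied with first-order perturbation theory in \cite{Schelpe2026}. For the linear Stokes equations with known constant viscosity, uniqueness and stability results for $\tau$ are available, see \cite{Boulakia2013} and \cite{Rasmussen2023}. We do not know an earlier uniqueness theorem for the nonlinear problem with unknown $B$ and $\tau$.

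We prove such a theorem, with unknown $p$ as well and without the diffusion term. Its core is local: two regular flows with different exponents, or with different analytic rheologies, can share their surface velocity only where the surface is analytic. The same holds with ``smooth'' instead of ``analytic''. Theorems \ref{ThmP} and \ref{ThmB} state this with the required nondegeneracy conditions. In Theorem \ref{Main}, we deduce that the surface velocity determines $p$, $B$, and, for a regularized viscosity, $\tau$ wherever the ice slides. There are two settings:
\begin{itemize}
\item $B$ is an analytic function of all variables, and the velocity is known on a nowhere analytic part of the surface.
\item $B$ is smooth and analytic in depth, for example independent of depth. The velocity is known on the whole surface, which is nowhere smooth. The surface points with nonzero strain rate form a dense set, which is connected in three dimensions.
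\end{itemize}
In both settings, the tangential stress must be definite at one observed point. This can be checked from the data. We assume that the surface and the velocities are of class $C^{3,\alpha}$, and that all velocity components are observed. The two roughness conditions on the surface are generic, in the sense of Baire, in $C^\infty$ and $C^4$, respectively.

The physical idea that the response to surface topography measures viscosity goes back to Haskell \cite{Haskell1935}. The closest mathematical results derive boundary regularity from the failure of uniqueness. They concern the Pompeiu problem \cite{Williams1981}, conductivity inclusions \cite{Alessandrini1996}, and non-scattering media \cite{Cakoni2023,Salo2021}, and they rest on free boundary methods such as \cite{KN1977,KNS1978}. We adopt this strategy. In those works, the equation is linear and scalar. In contrast, we have a nonlinear system, and neither flow is known to be more regular than the surface. Moreover, $B$ cancels at leading order. At the next order, gravity competes with $\nabla B$ and with the second derivative of the flow law. Lemma \ref{Key} shows that these three terms cannot cancel.

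In section \ref{SecModel}, we state the model. In section \ref{SecHalf}, we study its linearization in a half-space. Section \ref{SecSurface} identifies $p$ and the surface values of $B$, and section \ref{SecGlobal} contains the global result. In section \ref{SecAnalytic}, we show what fails on analytic surfaces. We end with open questions.

\section{The $p$-Stokes equations}\label{SecModel}
Let $N\in\{2,3\}$, and let $\Omega\subseteq\R^N$ be a possibly unbounded domain with locally Lipschitz boundary and outer normal $n$. The boundary is divided into the surface $\Gamma_a$, the bed $\Gamma_b$, and a possibly empty no-slip part $\Gamma_d$. We write $Dv=\sym\nabla v$. For $p\in(1,2)$, $\delta\geq0$, and a matrix or vector $X$, we set
\[
S^p(X)=(|X|^2+\delta^2)^{(p-2)/2}X,\qquad S^p(0)=0.
\]
Let $B>0$ and $\tau\geq0$ be bounded, and $s\in(1,p]$. A \emph{solution} is a pair $(v,\pi)$, of class $W^{1,p}\times L^{p'}$ on bounded parts of $\Omega$, with $\dv v=0$, $v=0$ on $\Gamma_d$, $v\cdot n=0$ on $\Gamma_b$, and
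\begin{equation}\label{Weak}
(BS^p(Dv)-\pi I,\nabla\phi)+(\tau S^s(v),\phi)_{\Gamma_b}=-(\rho g,\phi)
\end{equation}
for all $\phi\in W^{1,p}(\Omega)^N$ with bounded support, $\phi=0$ on $\Gamma_d$, and $\phi\cdot n=0$ on $\Gamma_b$. This is the model of \cite{Schmidt2024} without additional diffusion. The geometry, $\delta$, $s$, the constant density $\rho>0$, and the constant gravity vector $g$ are known.

The velocity is observed on a nonempty, relatively open set $\Gamma\subseteq\Gamma_a$. Throughout, $\Gamma$ is of class $C^{3,\alpha}$ for some $\alpha\in(0,1)$, and $g\cdot n\neq0$ on $\Gamma$. We call a solution \emph{regular} if $v\in C^{3,\alpha}_{\rm loc}(\Omega\cup\Gamma)$ and $\pi\in C^{2,\alpha}_{\rm loc}(\Omega\cup\Gamma)$. This is an assumption; we do not claim it for all weak solutions.

We normalize the pressure and the stress by $P:=\pi/B$ and $\Sigma:=S^p(Dv)-PI$. For smooth $B$, a regular solution fulfills
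\begin{equation}\label{Strong}
\dv\Sigma=f:=B^{-1}\rho g-\Sigma\nabla\log B,\quad \dv v=0\quad\text{in }\Omega,\qquad \Sigma n=0\quad\text{on }\Gamma.
\end{equation}
A \emph{flow near} $x_0\in\Gamma$ is a pair with this regularity that fulfills \eqref{Strong} near $x_0$. On $\Gamma$, we define
\[
T:=Dv-(n\cdot Dv\,n)I.
\]
The boundary condition shows that $Dv\,n$ is parallel to $n$. Thus $Tn=0$, and $\Sigma$ is a positive multiple of $T$. Because $\dv v=0$, the number $-n\cdot Dv\,n$ is the trace of the tangential block of $Dv$. Hence $T$ can be computed from $v|_\Gamma$, and $T=0$ is equivalent to $Dv=0$. We call $T$ \emph{invertible} or \emph{definite} if its restriction to the tangent space is. For $N=2$, both mean $T\neq0$. For $N=3$, definiteness means biaxial tension or biaxial compression.

\begin{lemma}\label{Cauchy}
Let two flows with parameters $(p_1,B_1)$ and $(p_2,B_2)$ fulfill $v_1=v_2$ on $\Gamma$. Then $\nabla v_1=\nabla v_2$ on $\Gamma$. If $p_1=p_2$, also $P_1=P_2$ and $\Sigma_1=\Sigma_2$ on $\Gamma$.
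\end{lemma}
\begin{proof}
For $w=v_1-v_2$, we have $\nabla w=c\otimes n$ on $\Gamma$ with $c\cdot n=\dv w=0$. The vector $Dw\,n=c/2$ is parallel to $n$, so $c=0$. Finally, $P_j=n\cdot S^{p_j}(Dv_j)n$.
\end{proof}

The letter $\cC$ stands for one of the classes $C^\infty$ (smooth) and $C^\omega$ (real analytic). We say that $\Gamma$ is \emph{nowhere} of class $\cC$ if no nonempty open part of it is of this class.

\section{The linearized equations in a half-space}\label{SecHalf}
We fix a flow near $x_0\in\Gamma$ and assume $\delta>0$ or $T(x_0)\neq0$. We use Cartesian coordinates $x=(x',z)$ with $x_0=0$ in which locally $\Omega=\{z<h(x')\}$ and $\nabla h(0)=0$. Vectors $\xi\in\R^{N-1}$ are identified with $(\xi,0)$. Let $S=S^p$, $D_0=Dv(0)$, $T=T(0)$, and $A=S'(D_0)$. Then $\Sigma(0)=\eta T$ and
\[
AX=\eta\big(X-\theta(D_0:X)D_0\big),\qquad \eta=(|D_0|^2+\delta^2)^{(p-2)/2},\quad \theta=\frac{2-p}{|D_0|^2+\delta^2}.
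\]
Because $\theta|D_0|^2<1$, the map $A$ is positive definite. The products ``$\cdot$'' and ``$:$'' are bilinear also for complex arguments. We consider the system
\begin{equation}\label{Lin}
\dv\sigma=0,\quad \dv u=0,\qquad\text{with }\sigma:=ADu-\varpi I.
\end{equation}
Set $\hat T:=\sqrt{2\theta}\,T$. Up to a nonzero constant, the determinant of the symbol is
\begin{equation}\label{Det}
\cP(\zeta)=(\zeta\cdot\zeta)^{N-2}\cQ(\zeta),\qquad
\cQ(\zeta)=(\zeta\cdot\zeta)^2-(\zeta\cdot\zeta)(\hat T\zeta\cdot\hat T\zeta)+(\zeta\cdot\hat T\zeta)^2.
\end{equation}
Indeed, for real $\zeta\neq0$, it is $|\zeta|^2$ times the determinant of the positive form $u\mapsto|\zeta|^2|u|^2-2\theta(D_0\zeta\cdot u)^2$ on $\zeta^\perp$. This also shows that $\cP(\zeta)>0$, and that $\cQ$ is unchanged if a multiple of $I$ is added to $\hat T$.

Fix $\xi\in\R^{N-1}\setminus\{0\}$. In this section, all fields are $e^{i\xi\cdot x'}$ times an exponentially decaying function of $z\leq0$, and we identify them with this function. Let $\cE$ be the space of such solutions of \eqref{Lin}. Its dimension is $N$, as the $2N$ roots of $\lambda\mapsto\cP(\xi,\lambda)$ form non-real conjugate pairs. The velocity determines the pressure, so we write $u\in\cE$ and $t_u:=\sigma e_N$. For $u\in\cE$ and divergence-free $\phi$, integration by parts yields
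\begin{equation}\label{Green}
t_u(z)\cdot\overline{\phi(z)}=\int_{-\infty}^zADu:\overline{D\phi}.
\end{equation}
We denote the right-hand side for $z=0$ by $a(u,\phi)$.

\begin{lemma}\label{Traces}
The maps $u\mapsto u(0)$ and $u\mapsto t_u(0)$ are isomorphisms $\cE\to\mathbb{C}^N$.
\end{lemma}
\begin{proof}
If one of the two vectors vanishes, then $a(u,u)=0$. Thus $u$ is a decaying rigid motion, and $u=0$.
\end{proof}

We will see that the surface wave $e^{i\xi\cdot x'}$ produces the traction $i\eta T\xi$. The response to this traction detects the exponent:

\begin{lemma}\label{Exponent}
Let $T\xi\neq0$ and $p_1\neq p_2$. Define $\eta_j,\theta_j,\cE_j$ with $p_j$ and the same $D_0$. Let $u_j\in\cE_j$ have the traction $i\eta_jT\xi$ at $z=0$. Then $u_1(0)\neq u_2(0)$.
\end{lemma}
\begin{proof}
Let $\theta_1<\theta_2$, and let $a_j$ be the form $a$ for $p_j$, divided by $\eta_j$. Then $a_j(u_j,\phi)=iT\xi\cdot\overline{\phi(0)}$. Assume $u_1(0)=u_2(0)$. Then $a_2(u_2,u_1-u_2)=0$, and therefore
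\[
a_1(u_1,u_1)=a_2(u_2,u_2)\leq a_2(u_1,u_1)=a_1(u_1,u_1)-(\theta_2-\theta_1)\int_{-\infty}^0|D_0:Du_1|^2\,dz.
\]
Thus $0=D_0:Du_1=T:Du_1=iT\xi\cdot u_1$ for all $z$. This implies $a_1(u_1,u_1)=0$ and $u_1=0$, which contradicts $T\xi\neq0$.
\end{proof}

The next lemma detects the rheology. Later, $F_N$ is the contribution of gravity, $\beta$ that of $\nabla B$, and $G$ that of the nonlinearity.

\begin{lemma}\label{Key}
Let $F,\beta\in\R^N$ and $G=\sym(c\otimes e_N)$ with $c\in\R^{N-1}$. Let $u\in\cE$ have the stress $\sigma$ and $t_u(0)=i\eta T\xi$. Suppose that $(w,q)$ and $\Psi:=ADw-qI+zS''(D_0)[G,Du]$ fulfill
\begin{equation}\label{Second}
\dv\Psi=-\sigma\beta,\quad\dv w=0,\qquad w(0)=0,\quad\Psi(0)e_N=-F.
\end{equation}
Then $F_N=0$.
\end{lemma}
\begin{proof}
We test \eqref{Second} with $\phi\in\cE$. Equation \eqref{Green} gives $a(\phi,w)=0$, and so
\begin{equation}\label{Tested}
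F\cdot\overline{\phi(0)}+\int_{-\infty}^0zS''(D_0)[G,Du]:\overline{D\phi}\,dz=\int_{-\infty}^0\sigma\beta\cdot\bar\phi\,dz.
\end{equation}

First, we remove $G$ by a symmetry. Let $R=\mathrm{diag}(-1,\dots,-1,1)$. We have $S(RXR)=RS(X)R$, $RD_0R=D_0$, and $RGR=-G$. Hence $\phi\mapsto R\bar\phi$ maps $\cE$ to itself. We call $\phi\in\cE$ \emph{even} if $\bar\phi=R\phi$. In this case, $\phi_N$ and the pressure are real, the tangential components are imaginary, and $\overline{D\phi}=R(D\phi)R$. By Lemma \ref{Traces}, $u$ is even. For even $\phi$, complex conjugation changes the sign of $S''(D_0)[G,Du]:\overline{D\phi}$ and maps $\sigma\beta\cdot\bar\phi$ to $\sigma R\beta\cdot\bar\phi$. Thus the real part of \eqref{Tested} is
\begin{equation}\label{RealPart}
F_N\phi_N(0)=\beta_N\int_{-\infty}^0t_u\cdot\bar\phi\,dz\qquad\text{for all even }\phi\in\cE.
\end{equation}

Next, we remove $\beta_N$. The fields
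\[
U(z):=\int_{-\infty}^zu,\qquad\phi:=\partial_zu+|\xi|^2U
\]
are even elements of $\cE$. We mark tangential components with a prime. Because $D_0e_N$ is parallel to $e_N$, we have $t_U'=\frac\eta2(u'+i\xi U_N)$. The normal component of the momentum equation for $U$ and the relation $i\xi\cdot u'=-\partial_zu_N$ yield
\[
(t_u)_N=\partial_z(t_U)_N=-i\xi\cdot t_U'=\frac\eta2\big(\partial_zu_N+|\xi|^2U_N\big)=\frac\eta2\phi_N.
\]
The traction $t_u(0)$ is tangential, so $\phi_N(0)=0$.

By \eqref{Green}, the product $t_\psi\cdot\bar\chi$ is Hermitian in $\psi,\chi\in\cE$ for every $z$. For even fields it is real, and hence symmetric. It follows that $2t_u\cdot\overline{\partial_zu}=\partial_z(t_u\cdot\bar u)$ and $2t_u\cdot\bar U=\partial_z(t_U\cdot\bar U)$. Equation \eqref{RealPart} becomes
\[
0=\beta_N\big(a(u,u)+|\xi|^2a(U,U)\big).
\]
Thus $\beta_N=0$ or $u=0$. In both cases, the right-hand side of \eqref{RealPart} vanishes for every even $\phi$. The element with $\phi(0)=e_N$ is even and gives $F_N=0$.
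\end{proof}

\section{Identification at the surface}\label{SecSurface}
We regard $\Gamma$ as a free boundary for two flows with the same surface velocity. The argument has three steps:
\begin{itemize}
\item We derive a regularity criterion for overdetermined free boundaries, see Lemma \ref{Free}.
\item We apply it to the two flows to identify $p$, see Theorem \ref{ThmP}.
\item We apply it to a differentiated and enlarged system to identify $B$, see Theorem \ref{ThmB}.
\end{itemize}
Consider real unknowns $u=(u^1,\dots,u^{M_1})$ and $\varpi=(\varpi^1,\dots,\varpi^{M_2})$, with $M_1$ equations of the first and $M_2$ equations of the second of the types
\begin{equation}\label{System}
\mathcal F(x,u,\nabla u,\nabla^2u,\varpi,\nabla\varpi)=0,\qquad\mathcal G(x,u,\nabla u,\varpi)=0.
\end{equation}
Boundary conditions have the form $u^i=0$ or $\cR(x,u,\nabla u,\varpi)=0$. The functions $\mathcal F,\mathcal G,\cR$ are real and of class $\cC$. The \emph{principal linearization} at a solution has its coefficients frozen at $0$. It keeps the terms with $\nabla^2\dot u,\nabla\dot\varpi$ in $\mathcal F$, and the terms with $\nabla\dot u,\dot\varpi$ in $\mathcal G$ and $\cR$. It is \emph{elliptic} if the determinant of its symbol, which has degree $2M_1$, has no real zero except $0$. We need the classical regularity theorem:

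\begin{lemma}\label{ADN}
Let $(u,\varpi)\in C^{2,\alpha}\times C^{1,\alpha}$ solve \eqref{System} near $0$ in $\{z\leq0\}$, with $M_1$ boundary conditions on $\{z=0\}$. Let the principal linearization be elliptic and have no nonzero bounded solution $e^{i\xi\cdot x'}\psi(z)$, $\xi\neq0$, that fulfills the linearized boundary conditions. Then $(u,\varpi)$ is of class $\cC$ near $0$, up to the boundary. At interior points, ellipticity alone suffices.
\end{lemma}
\begin{proof}
See \cite[Section 11]{ADN1964} and \cite[Sections 6.7 and 6.8]{Morrey1966}, or the summary in \cite[Chapter VI]{KS1980}. The weights are $2$ and $1$ for $u$ and $\varpi$, $0$ and $-1$ for $\mathcal F$ and $\mathcal G$, and $-2$ and $-1$ for the two types of boundary conditions.
\end{proof}

Now let $(u,\varpi)\in C^{2,\alpha}\times C^{1,\alpha}$ solve \eqref{System} near $0$ in $\{z\leq h(x')\}$. On the graph, let it fulfill $M_1$ \emph{basic} conditions of the above types and finitely many \emph{additional} conditions $\cR_l=0$. All functions $\cR$ may now also depend on $\nabla h$, and we keep the terms with $\nabla\dot h$ in their principal linearization. The condition $u^i=0$ is linearized to $\dot u^i+\partial_Nu^i(0)\dot h=0$. A \emph{mode of height} $c$ consists of $\dot h=ce^{i\xi\cdot x'}$, $\xi\neq0$, and a bounded solution $(\dot u,\dot\varpi)=e^{i\xi\cdot x'}\psi(z)$ of the principal linearization in $\{z\leq0\}$ with the linearized basic conditions.

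\begin{lemma}\label{Free}
Assume that
\begin{enumerate}
\item[(i)] the principal linearization is elliptic, and all modes of height $0$ vanish;
\item[(ii)] no mode of height $1$ fulfills all linearized additional conditions.
\end{enumerate}
Then $h$ is of class $\cC$ near $0$.
\end{lemma}
\begin{proof}
For each $\xi\neq0$, the bounded solutions of the interior equations form an $M_1$-dimensional space, which depends continuously on $\xi$. By (i), there is exactly one mode of height $1$. Let $m_l(\xi)e^{i\xi\cdot x'}$ be the value of the linearized $\cR_l$ on it. The vector $m(\xi)$ is continuous and positively homogeneous of degree one. It fulfills $m(-\xi)=\overline{m(\xi)}$ and is nonzero by (ii). On $\{|\xi|=1\}$, we approximate $\overline{m_l(\xi)}$ uniformly by a polynomial $\sum_{|\gamma|\leq d}c_{l\gamma}(i\xi)^\gamma$. The symmetry of $m$ allows us to replace the $c_{l\gamma}$ by their real parts. Hence there are $c_{l\gamma}\in\R$ with
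\begin{equation}\label{Closing}
\sum_{l,\gamma}c_{l\gamma}(i\xi/|\xi|)^\gamma m_l(\xi)\neq0\qquad\text{for all }\xi\neq0.
\end{equation}

Near $0$, let $H\in C^{2,\alpha}$ be a harmonic extension of $h$ to $\{z\leq0\}$. After adding a multiple of $z$, we have $\nabla H(0)=0$. The map $\Phi(x',z)=(x',z+H(x',z))$ flattens the boundary. The unknowns $(\tilde u,H)$ with $\tilde u=u\circ\Phi$, and $\varpi\circ\Phi$, solve a system of type \eqref{System}, which includes $\Delta H=0$. Under $\Phi$, the derivative $\partial_k$ becomes $\partial_k-\partial_kH(1+\partial_NH)^{-1}\partial_N$. Therefore, the new principal linearization consists of $\Delta\dot H=0$ and the old one, applied to
\[
\dot u=\dot{\tilde u}-\partial_Nu(0)\dot H,\qquad\dot h=\dot H|_{z=0}.
\]

It remains to combine the additional conditions into one condition for $H$. We add unknowns $\psi_{l\gamma}$, $|\gamma|\leq d$, with the equations $\Delta\psi_{l\gamma}=0$. We replace the additional conditions by
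\[
\partial_N\psi_{l0}=\cR_l,\qquad\partial_N\psi_{l\gamma}=\partial_k\psi_{l,\gamma-e_k}\quad(\gamma\neq0),\qquad\sum_{l,\gamma}c_{l\gamma}\partial_N\psi_{l\gamma}=0,
\]
where $k$ is the first index with $\gamma_k>0$. Our solution, extended by $\psi_{l\gamma}=0$, solves this problem. The system is elliptic and has the number of boundary conditions required in Lemma \ref{ADN}. A bounded exponential solution of its principal linearization contains a mode of some height $c$. On $\{z=0\}$, it fulfills
\[
\partial_N\dot\psi_{l\gamma}=c\,(i\xi/|\xi|)^\gamma m_l(\xi)e^{i\xi\cdot x'}.
\]
The last boundary condition and \eqref{Closing} give $c=0$. By (i), all components vanish. Lemma \ref{ADN} shows that $H$, and thus $h$, is of class $\cC$.
\end{proof}

\begin{theorem}\label{ThmP}
Let $B_1,B_2$ be positive and of class $\cC$ in a neighborhood of $x_0\in\Gamma$. Let two flows near $x_0$ with parameters $(p_j,B_j)$ have the same velocity on $\Gamma$, and let $T(x_0)$ be invertible. If $p_1\neq p_2$, then $\Gamma$ is of class $\cC$ near $x_0$.
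\end{theorem}
\begin{proof}
We apply Lemma \ref{Free} to the two systems \eqref{Strong} with $u=(v_1,v_2)$ and $\varpi=(P_1,P_2)$. The basic conditions are $\Sigma_j(-\nabla h,1)=0$. The additional conditions are $\nabla v_1=\nabla v_2$, see Lemma \ref{Cauchy}. A mode of height $c$ is a pair $u_j\in\cE_j$ with the tractions $ic\eta_jT\xi$. Lemma \ref{Traces} yields (i), and Lemma \ref{Exponent} yields (ii).
\end{proof}

For $p_1=p_2$, condition (ii) fails for this system, since the principal linearization does not contain $B_j$. Thus we have to differentiate the equations.

\begin{theorem}\label{ThmB}
Let $B_1,B_2$ be positive and of class $\cC$ in a neighborhood of $x_0\in\Gamma$. Let two flows near $x_0$ with parameters $(p,B_j)$ have the same velocity on $\Gamma$, and let $\delta>0$ or $T(x_0)\neq0$. If $B_1(x_0)\neq B_2(x_0)$, then $\Gamma$ is of class $\cC$ near $x_0$.
\end{theorem}
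\begin{proof}
\emph{Step 1: The enlarged system.} Set $w=v_1-v_2$, $W_k=\partial_kw$, and $Q_k=\partial_k(P_1-P_2)$ for $k=1,\dots,N$. We denote the scalar entries of $(W_1,\dots,W_N)$ by $W^m$. The fundamental theorem of calculus gives
\[
S'(Dv_1)-S'(Dv_2)=\int_0^1S''(Dv_2+tDw)[Dw,\,\cdot\,]\,dt=\sum_mW^mC_m(Dv_1,Dv_2),
\]
with maps $C_m$ that are analytic near $(D_0,D_0)$. Hence $\partial_k(\Sigma_1-\Sigma_2)$ contains the products $W^mD\partial_kv_2$. Their divergence is of third order in $v_2$, which \eqref{System} does not allow. We avoid this with the further unknowns
\[
Y_k^m:=W^mV_k,\qquad Z_k^m:=W^m\partial_kP_2,\qquad\text{where }V_k:=\partial_kv_2-\partial_kv_2(0).
\]
We take $u=(v_j,Y_k^m,W_k)\in C^{2,\alpha}$ and $\varpi=(P_j,Z_k^m,Q_k)\in C^{1,\alpha}$ as independent unknowns. The expressions $\Sigma_j$, $f_j$, $V_k$, and
\[
E_k^m:=DY_k^m-\sym(\nabla W^m\otimes V_k),\qquad
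\Psi_k:=S'(Dv_1)DW_k+\sum_mC_mE_k^m-Q_kI
\]
are functions of $(x,u,\nabla u,\varpi)$ of class $\cC$. For our solution, $E_k^m=W^mD\partial_kv_2$ and $\Psi_k=\partial_k(\Sigma_1-\Sigma_2)$. Differentiating \eqref{Strong} and using the product rule, we obtain
\begin{align}
\dv\Sigma_j&=f_j,&\dv v_j&=0,\label{S1}\\
\dv\big(S'(Dv_2)E_k^m-Z_k^mI\big)&=(\partial_k\Sigma_2)\nabla W^m+W^m\partial_kf_2,&\dv Y_k^m&=\nabla W^m\cdot V_k,\label{S2}\\
\dv\Psi_k&=\partial_k(f_1-f_2),&\dv W_k&=0.\label{S3}
\end{align}
This system has the type \eqref{System}. By Lemma \ref{Cauchy}, the basic conditions
\[
\Sigma_j(-\nabla h,1)=0,\qquad Y_k^m=0,\qquad W_k=0
\]
hold on $\Gamma$. Differentiating $\Sigma_1-\Sigma_2=0$ along $\Gamma$ yields the additional conditions
\begin{equation}\label{Additional}
(\Psi_k+\partial_kh\,\Psi_N)e_N=0,\qquad k<N.
\end{equation}

\emph{Step 2: Values at the origin.} The quantities $W^m$, $V_k$, $\nabla Y_k^m$, and $E_k^m$ vanish at $0$. Since $\nabla w=0$ on $\Gamma$, we have $\nabla W^m(0)=\gamma_me_N$ with $\gamma_m\in\R$, and $\nabla W_k(0)=0$ for $k<N$. Moreover,
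\[
\sum_m\gamma_mC_m(D_0,D_0)=S''(D_0)[G,\,\cdot\,],\qquad G:=\partial_NDw(0)=\sym(\partial_N^2w(0)\otimes e_N).
\]
The vector $\partial_N^2w(0)$ is tangential because $\partial_N\dv w=0$. The tangential derivatives of $\Sigma_1-\Sigma_2$ vanish at $0$, so $F:=\Psi_N(0)e_N=(f_1-f_2)(0)$. As $\Sigma_j(0)$ is symmetric and $\Sigma_j(0)e_N=0$, we find
\begin{equation}\label{FN}
F_N=\big(B_1(0)^{-1}-B_2(0)^{-1}\big)\rho g\cdot n\neq0.
\end{equation}

\emph{Step 3: Condition (i).} In the linearization of \eqref{S2}, the principal terms in $\dot W$ have the factor $V_k(0)=0$. Hence the principal linearization is block triangular in the order \eqref{S1}, \eqref{S2}, \eqref{S3}. Every diagonal block is \eqref{Lin}, so it is elliptic. For a mode of height $0$, Lemma \ref{Traces} successively gives $\dot v_j=0$, $\dot Y_k^m=0$, and $\dot W_k=0$, together with the pressures.

\emph{Step 4: Condition (ii).} Consider a mode of height $1$. Both $(\dot v_j,\dot P_j)$ equal the solution $(\dot v,\dot P)$ in $\cE$ with the traction $i\eta T\xi$. Let $\sigma$ be its stress. The principal linearization of \eqref{S2} is
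\[
\dv(A\dot E_k^m-\dot Z_k^mI)=\gamma_m\partial_k\sigma\,e_N,\qquad\dv\dot Y_k^m=\gamma_m\partial_k\dot v_N,\qquad\dot Y_k^m|_{z=0}=0,
\]
with $\dot E_k^m=D\dot Y_k^m-\gamma_m\sym(e_N\otimes\partial_k\dot v)$. Substitution shows that its unique bounded solution is
\[
\dot Y_k^m=\gamma_mz\,\partial_k\dot v,\qquad\dot Z_k^m=\gamma_mz\,\partial_k\dot P,\qquad\dot E_k^m=\gamma_mz\,D\partial_k\dot v.
\]
Choose $k<N$ with $\xi_k\neq0$, and set $\beta=\nabla\log(B_1/B_2)(0)$. Due to $\nabla W_k(0)=0$ and $E_k^m(0)=0$, we have
\[
\dot\Psi_k=AD\dot W_k-\dot Q_kI+i\xi_kzS''(D_0)[G,D\dot v],\qquad\dot W_k|_{z=0}=0.
\]
Equation \eqref{S3} becomes $\dv\dot\Psi_k=-i\xi_k\sigma\beta$ and $\dv\dot W_k=0$. Condition \eqref{Additional} becomes $\dot\Psi_ke_N=-i\xi_kFe^{i\xi\cdot x'}$ at $z=0$. If it held, $(\dot W_k,\dot Q_k)/(i\xi_k)$ would solve \eqref{Second}. Lemma \ref{Key} would give $F_N=0$, in contradiction to \eqref{FN}. Thus (ii) holds, and Lemma \ref{Free} yields the claim.
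\end{proof}

\section{Identification in the whole glacier}\label{SecGlobal}
To reach the bed, we need unique continuation. The following lemma is a version of Calder\'on's theorem \cite{Calderon1958} for systems of Stokes type. We include a proof because our coefficients have limited regularity.

\begin{lemma}\label{UCP}
Let $L(w,q)=\big(\sum_{k,l}a^{kl}\partial_k\partial_lw-J\nabla q,\ (J\nabla)\cdot w\big)$ with complex Lipschitz matrices $a^{kl},J$ near $x_0$. Let $\cP$ be the determinant of the symbol at $x_0$, and let $\nu$ be a unit vector. Assume that $\cP(\zeta)\neq0$ for real $\zeta\neq0$, and that $\lambda\mapsto\cP(\xi+\lambda\nu)$ has simple roots for all real $\xi\perp\nu$, $\xi\neq0$. Let $(w,q)\in H^2\times H^1$ fulfill
\begin{equation}\label{Ineq}
L(w,q)=(f,0),\qquad|f|\leq C(|w|+|\nabla w|+|q|).
\end{equation}
If $(w,q)$ vanishes in a ball whose boundary contains $x_0$ and has the normal $\nu$ there, then $(w,q)$ vanishes near $x_0$.
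\end{lemma}
\begin{proof}
(The localization follows \cite[Chapter VIII]{Hormander1963}.) After a rigid motion and a quadratic change of the last variable, we have $x_0=0$ and $\nu=\pm e_N$, and the support lies in $\{z\leq-|x'|^2\}$ near $0$. This preserves the assumptions. The conditions on the symbol hold uniformly at all points near $0$. Let $\kappa\geq\Lambda\geq1$ and $\psi(z)=z+\Lambda z^2/2$. We write $\|X\|=\|e^{\kappa\psi}X\|_{L^2}$ and
\[
\cN(w,q)=\kappa^2\|w\|+\kappa\|\nabla w\|+\|\nabla^2w\|+\kappa\|q\|+\|\nabla q\|.
\]
First, consider any pair with compact support in $\{|z|<1/(2\Lambda)\}$, where $\frac12\leq\psi'\leq\frac32$. Let $L_y(w,q)=(f,d)$, with the coefficients frozen at a point $y$ near $0$. We claim that
\begin{equation}\label{Carleman}
(\Lambda/\kappa)^{1/2}\cN(w,q)\leq C\big(\|f\|+\kappa\|d\|+\|\nabla d\|\big)
\end{equation}
with $C$ independent of $y,\Lambda,\kappa$.

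The Fourier transform of $X=(\nabla w,q)$ is $K_1\hat f+K_0\hat d$. Here $K_1$ and $K_0$ are rational and homogeneous of degrees $-1$ and $0$, and their denominator is the determinant. Its roots $\lambda_j(\xi)$ in $\zeta_N$ are simple, with $c|\xi|\leq|\mathrm{Im}\,\lambda_j|\leq|\lambda_j|\leq C|\xi|$. Partial fractions give
\[
\hat X=c_0\hat d+\sum_j\frac{\hat r_j}{\zeta_N-\lambda_j},\qquad\hat r_j=c_j(\xi)\hat f+|\xi|\tilde c_j(\xi)\hat d,
\]
with constant $c_0$ and bounded $c_j,\tilde c_j$. Since $\hat X$ is entire in $\zeta_N$, each $\hat r_j$ vanishes at $\lambda_j$. For fixed $\xi$, we therefore have $X=c_0d+\sum_jX_j$, where $(-i\partial_z-\lambda_j)X_j=r_j$ and $X_j$ has compact support in $\{|z|<1/(2\Lambda)\}$. For any such function $Y$ of $z$ and $\mu\in\mathbb{C}$, expanding the square and integrating by parts yields
\[
\|(\partial_z-\mu)Y\|^2\geq\int\big(\kappa\Lambda+(\kappa\psi'+\mathrm{Re}\,\mu)^2\big)|Y|^2e^{2\kappa\psi}\,dz.
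\]
For $\mu=i\lambda_j$, the bracket is at least $c(\Lambda/\kappa)(\kappa+|\xi|)^2$. Here we use its first term for $|\mathrm{Re}\,\mu|\leq3\kappa$ and its second term otherwise. The equation for $X_j$ then bounds $\partial_zX_j$. The choice $\mu=0$ gives $\kappa\|w\|\leq2\|\partial_zw\|$. Plancherel's theorem implies \eqref{Carleman}.

For $L$ itself, we apply \eqref{Carleman} to the pieces of a partition of unity of mesh size $\kappa^{-1/2}$ and sum the squares. Freezing the Lipschitz coefficients and commuting with the partition adds at most $C\kappa^{-1/2}\cN(w,q)$ to the right-hand side. We fix $\Lambda$ so large that this term is absorbed. Then \eqref{Carleman} holds for $L$ and all pairs supported near $0$.

Finally, we multiply the given solution by a function of $z$ that is $1$ for $z\geq-\epsilon$ and $0$ for $z\leq-2\epsilon$, with small $\epsilon>0$. For the product, \eqref{Ineq} and \eqref{Carleman} give $\kappa^{-1/2}\cN\leq C\kappa^{-1}\cN+C\kappa e^{\kappa\psi(-\epsilon)}$. The limit $\kappa\to\infty$ shows $(w,q)=0$ for $z>-\epsilon$.
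\end{proof}

Next, we check the simplicity of the roots.

\begin{lemma}\label{Roots}
Let $\cP$ be the polynomial \eqref{Det} at a point of $\Gamma$.
\begin{enumerate}
\item[(a)] If $T$ is definite, then $\lambda\mapsto\cP(\xi+\lambda n)$ has simple roots for all real $\xi\perp n$, $\xi\neq0$.
\item[(b)] Let $N=3$, and let $T\neq0$ not be definite. If $\Pi\subset\R^3$ is a two-dimensional subspace with $n\notin\Pi$, then $\cP|_\Pi$ has no multiple linear factor over $\mathbb{C}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Two eigenvalues of $\hat T$ differ by at most $2\sqrt\theta\,|D_0|<2$, and $\hat Tn=0$.

(a) Let $|\xi|=1$ and $y=1+\lambda^2$. Then $\cQ(\xi+\lambda n)=y^2-|\hat T\xi|^2y+(\xi\cdot\hat T\xi)^2$. Definiteness implies $|\hat T\xi|^2<2|\xi\cdot\hat T\xi|$. Hence there are two distinct non-real roots $y$. They give four distinct roots $\lambda$, which differ from $\pm i$.

(b) We can write $T=\sym(b_1\otimes b_2)$ with nonzero real $b_1,b_2\perp n$. As $n\notin\Pi$, neither vector is orthogonal to $\Pi$. Let $\zeta=e_1+ie_2$ for an orthonormal basis $e_1,e_2$ of $\Pi$. Then $\cQ(\zeta)=(\zeta\cdot\hat T\zeta)^2\neq0$. Thus $\cQ$ and $|\xi|^2$ have no common factor on $\Pi$.

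Assume that $\cQ|_\Pi$ has a multiple factor. Being real and positive, it is then the square of a real definite quadratic form $r$. We choose the sign with $r(\zeta)=\zeta\cdot\hat T\zeta$. A real quadratic form on $\Pi$ that vanishes at $\zeta$ is a multiple of $|\xi|^2$. Hence $r(\xi)=\xi\cdot K\xi$ with $K=\hat T+cI$. Writing \eqref{Det} with $K$ instead of $\hat T$, we obtain $|K\xi|=|\xi|$ on $\Pi$.

After replacing $K$ by $-K$ if necessary, $K$ is positive on $\Pi$. Its eigenvalues $k_1\geq k_2\geq k_3$ fulfill $k_2>0$ and $0<k_1-k_3<2$. Since $T$ is not definite, $Kn=k_2n$. The form of $K^2-I$ vanishes on a plane, so the middle eigenvalue of $K^2$ is $1$. If $k_3<-k_2$, this means $\min(k_1,-k_3)=1$ and $k_1-k_3\geq2$, which is impossible. Hence $k_2=1$ and $(K^2-I)n=0$. Now the form of $K^2-I$ vanishes on $\Pi+\R n=\R^3$. This yields $k_1-k_3\in\{0,2\}$, a contradiction.
\end{proof}

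For the rest of this section, $e_N$ is parallel to $g$. We call a smooth function $B$ \emph{analytic in depth} if every point has a closed ball $U$ around it such that $t\mapsto B(\cdot+te_N)\in C^2(U)$ is analytic near $t=0$. Examples are finite sums $\sum_kb_k(x')c_k(x_N)$ with smooth $b_k$ and analytic $c_k$.

\begin{lemma}\label{Depth}
Let $\delta>0$, let $B$ be analytic in depth, and let $(v,\pi)$ be a regular solution. Then, locally in $\Omega$, the map $t\mapsto(v,\pi)(\cdot+te_N)\in C^{2,\alpha}\times C^{1,\alpha}$ is analytic near $t=0$.
\end{lemma}
\begin{proof}
(We use the parameter trick of \cite{Angenent1990}.) By Lemma \ref{ADN}, the solution is smooth in $\Omega$. Let $U\subset\Omega$ be a small closed ball, and let $\chi$ be a cut-off function in its interior that equals $1$ near the center. Set $\Phi_t(x)=x+t\chi(x)e_N$. We pull the $p$-Stokes equations back by $\Phi_t$ and multiply the divergence equation by $\det\nabla\Phi_t$. This defines a map
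\[
(t,u,\varpi)\mapsto\mathcal M(t,u,\varpi)\in C^\alpha(U)^N\times\Big\{d\in C^{1,\alpha}(U):\int_Ud=0\Big\}
\]
for $u\in C^{2,\alpha}(U)^N$ with $u=v$ on $\partial U$, and $\varpi\in C^{1,\alpha}(U)/\R$. If $B(\cdot+te_N)=\sum_kt^kb_k$, then $B\circ\Phi_t=\sum_kt^k\chi^kb_k$. Hence $\mathcal M$ is analytic.

Its derivative in $(u,\varpi)$ at $(0,v,\pi)$ is the Dirichlet problem for a linear Stokes system with the positive definite coefficient $BS'(Dv)$. It is an isomorphism by the energy identity, the Schauder estimates of \cite{ADN1964}, and the method of continuity. The smooth curve $(v,\pi)\circ\Phi_t$ solves $\mathcal M=0$. By the implicit function theorem, it is analytic in $t$, up to constants in the pressure. The formula $\pi(\cdot+te_N)=\pi+\int_0^t\partial_N\pi(\cdot+re_N)\,dr$ removes this ambiguity.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{Main}
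Let $N\in\{2,3\}$ and $\delta\geq0$. For $j=1,2$, let $(v_j,\pi_j)$ be a regular solution for $(p_j,B_j,\tau_j)$, where $p_j\in(1,2)$ and $B_j$ is smooth and positive in a neighborhood of $\Omega\cup\Gamma$. Let $v_1=v_2$ on $\Gamma$, and let $T$ be definite at one point of $\Gamma$. Assume one of the following:
\begin{enumerate}
\item[(A)] $B_1,B_2$ are analytic in this neighborhood, and $\Gamma$ is nowhere analytic.
\item[(B)] $B_1,B_2$ are analytic in depth in this neighborhood, and $\Gamma$ is nowhere smooth. We have $\Omega=\{x'\in\omega,\ z_b(x')<x_N<z_a(x')\}$ with a domain $\omega$ and continuous $z_b<z_a$, and $\Gamma$ is the graph of $z_a$. The set $\{T\neq0\}$ is dense in $\Gamma$, and it is connected if $N=3$.
\end{enumerate}
Then $p_1=p_2$, and $B_1=B_2$ in $\Omega$. If $\delta>0$, then also $(v_1,\pi_1)=(v_2,\pi_2)$ in $\Omega$, and
\[
\tau_1=\tau_2\quad\text{almost everywhere on }\{x\in\Gamma_b:v_1(x)\neq0\}.
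\]
\end{theorem}
\begin{proof}
\emph{Step 1: Exponent and rheology.} Let $\cC=C^\omega$ in case (A) and $\cC=C^\infty$ in case (B). Theorem \ref{ThmP} at the definite point gives $p_1=p_2$. Theorem \ref{ThmB} gives $B_1=B_2$ on the nonempty open part $\Gamma_0:=\{T\neq0\}$ of $\Gamma$. If a function of class $\cC$ vanishes on $\Gamma_0$, so does its gradient. Otherwise, a part of $\Gamma_0$ would be of class $\cC$ by the implicit function theorem. By induction, all derivatives of $B_1-B_2$ vanish on $\Gamma_0$. In case (A), analytic continuation gives $B_1=B_2$ in $\Omega$. In case (B), it gives equality on the vertical segments below $\Gamma_0$, which are dense in $\Omega$.

\emph{Step 2: The flow near definite points.} Let $\delta>0$, $w=v_1-v_2$, and $q=P_1-P_2$. Subtracting the equations \eqref{Strong} gives $\dv w=0$ and
\begin{equation}\label{Diff}
\begin{split}
\sum_l\big(S'(Dv_1)\partial_lDw\big)e_l-\nabla q={}&-\sum_l\big((S'(Dv_1)-S'(Dv_2))\partial_lDv_2\big)e_l\\
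&-(\Sigma_1-\Sigma_2)\nabla\log B_1.
\end{split}
\end{equation}
Locally, this has the form \eqref{Ineq}. By Lemma \ref{Cauchy}, the extension of $(w,q)$ by zero across $\Gamma$ lies locally in $H^2\times H^1$. We extend the coefficients as Lipschitz functions. Lemma \ref{UCP} with an exterior ball and Lemma \ref{Roots}(a) show $(w,q)=0$ near every definite point.

In case (A), both solutions are analytic in $\Omega$ by Lemma \ref{ADN}, so $(w,q)=0$ in $\Omega$. In case (B), let $O\subseteq\omega$ be the largest open set over which $(w,q)$ vanishes. By Lemma \ref{Depth}, $x'\in O$ as soon as $(w,q)$ vanishes near one point of $\Omega$ over $x'$. In particular, $O$ contains the projections of all definite points. For $N=2$, these are dense, and $(w,q)=0$ in $\Omega$.

\emph{Step 3: Horizontal continuation in case (B) for $N=3$.} The projection $\omega_0$ of $\Gamma_0$ is open, connected, and dense in $\omega$, and it meets $O$. Assume $\omega_0\not\subseteq O$. Then some open disk in $O$ has a boundary point $x_0'\in\omega_0\setminus O$. At the surface point over $x_0'$, the tensor $T$ is nonzero and not definite. Since $g\cdot n\neq0$, Lemma \ref{Roots}(b) applies to the horizontal plane. By continuity, its conclusion holds for the determinant $\cP$ of \eqref{Diff} at a point $x_0\in\Omega$ over $x_0'$ close to the surface. We move $x_0$ to $0$ and rotate about $e_3$ so that $e_1$ is normal to the disk at $x_0'$.

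Let $\Delta(\zeta_2,\zeta_3)$ be the discriminant of $\cP$ with respect to $\zeta_1$. It is a homogeneous polynomial with $\Delta(1,0)\neq0$. Thus $\Delta(\cdot,1)$ has finitely many roots. For all small $\epsilon>0$, we conclude
\[
\Delta(\xi_2-i\epsilon\xi_3,\xi_3)\neq0\qquad\text{for all }(\xi_2,\xi_3)\in\R^2\setminus\{0\}.
\]
By Lemma \ref{Depth}, all functions in \eqref{Diff}, and the equation itself, extend holomorphically to the arguments $x+te_3$ with small $t\in\mathbb{C}$. We set
\[
(\tilde w,\tilde q)(x):=(w,q)(x+i\epsilon x_2e_3).
\]
This pair solves a system of the form \eqref{Ineq}, in which $\partial_2$ is replaced by $\partial_2-i\epsilon\partial_3$. The determinant at $0$ is $\cP(\zeta_1,\zeta_2-i\epsilon\zeta_3,\zeta_3)$. For small $\epsilon>0$, it fulfills the assumptions of Lemma \ref{UCP} with $\nu=e_1$. The pair vanishes over the disk, and hence near $0$. For each $x'$ near $0$, the holomorphic function $(w,q)(x',\cdot)$ therefore vanishes on a segment, and so it vanishes identically. This gives $x_0'\in O$, a contradiction. Thus $\omega_0\subseteq O$, and $(w,q)=0$ in $\Omega$.

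\emph{Step 4: Friction.} We subtract the two equations \eqref{Weak} and test with $\phi=\chi v_1$, $\chi\in C_c^\infty(\R^N)$. This yields
\[
\int_{\Gamma_b}\chi\,(\tau_1-\tau_2)(|v_1|^2+\delta^2)^{(s-2)/2}|v_1|^2=0.
\]
As $\chi$ is arbitrary, the claim follows.
\end{proof}

\begin{remark}
Where $v_1=0$ on the bed, $\tau$ does not enter \eqref{Weak}. Thus the set on which Theorem \ref{Main} identifies $\tau$ cannot be enlarged.
\end{remark}

\section{Analytic surfaces}\label{SecAnalytic}
For $\cC=C^\omega$, Theorems \ref{ThmP} and \ref{ThmB} have a converse. The argument corresponds to \cite[Theorem 2.1]{Salo2021}.

\begin{theorem}\label{Converse}
Let $\Gamma$ and $B_1>0$ be analytic near $x_0\in\Gamma$. Let $(v_1,\pi_1)$ be a flow near $x_0$ for $(p_1,B_1)$, with $\delta>0$ or $T(x_0)\neq0$. For every $p_2\in(1,2)$ and every analytic $B_2>0$, there is a flow near $x_0$ for $(p_2,B_2)$ with $v_2=v_1$ on $\Gamma$ near $x_0$.
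\end{theorem}
\begin{proof}
We use the coordinates of section \ref{SecHalf} and flatten $\Gamma$ by $z\mapsto z-h(x')$. By Lemmas \ref{Traces} and \ref{ADN}, $v_1$ is analytic up to $\Gamma$. Consider the equations $\dv\Sigma_2=f_2$ and $\partial_N\dv v_2=0$ with the data
\[
v_2=v_1,\qquad\partial_Nv_2=\partial_Nv_1,\qquad P_2=n\cdot S^{p_2}(Dv_1)n\qquad\text{on }\Gamma.
\]
Since $\cP(e_N)\neq0$, they can be solved for $(\partial_N^2v_2,\partial_NP_2)$. The Cauchy--Kovalevskaya theorem provides a local solution. Its divergence vanishes on $\Gamma$, and thus everywhere. Finally, $\Sigma_2n=0$ because $Dv_1n$ is parallel to $n$.
\end{proof}

\begin{remark}
The global conclusion also fails without the condition on the surface. Let $\Omega=\R^{N-1}\times(0,1)$, $\Gamma=\{x_N=1\}$, $\Gamma_b=\{x_N=0\}$, $g=|g|e_N$, and $\tau=0$. For every $p$ and every analytic $B=B(x_N)>0$, the pair
\[
v=(x',-(N-1)x_N),\qquad\pi=B\,S^p(Dv)_{NN}+\rho|g|(1-x_N)
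\]
is a regular solution. The tensor $T$ is definite, and $v$ depends on neither $p$ nor $B$.
\end{remark}

\section{Conclusion}
Under the assumptions of Theorem \ref{Main}, one surface velocity field separates the effects of the exponent, the rheology, and the friction. For analytic rheologies and invertible $T$, the local ambiguity in $p$ and $B$ occurs exactly where the surface is analytic.

The proof uses arbitrarily fine scales of the surface and gives no stability estimate. We do not know whether uniqueness holds for rheologies that are as rough as the surface, such as the $H^1$ coefficients in \cite{Schmidt2024}. The identification of $\tau$ for $\delta=0$ also remains open, as our argument would need unique continuation through the zeros of $Dv$.

\end{document}
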